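# Single-Sink Buy-at-Bulk with Three Cable Types Is Harder to Approximate than Steiner Tree, Unless P = NP

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that single-sink buy-at-bulk network design, with capacitated cable types given in the input, is NP-hard to approximate within $1+\ln 2-\epsilon\approx 1.693$. With only three cable types, the problem is NP-hard to approximate within $1.462$. Steiner Tree has a $1.39$-approximation algorithm, so the two problems have different approximation thresholds unless $P=NP$. This answers a question of Gupta, Kumar, Pál, and Roughgarden. The best previous lower bound was $1.278$.

Our proof writes the price of capacity as a sum of periodic terms, one per cable type above the smallest, plus a linear term. This lets us share the cost of an arbitrary solution among the vertices of the network, and lets every intermediate layer of edges play two roles in the reduction.

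## 1 Introduction

Gupta, Kumar, Pál, and Roughgarden [11] gave constant-factor approximation algorithms for rent-or-buy, virtual private network design, and single-sink buy-at-bulk. Each of these problems generalizes Steiner Tree, and each algorithm loses a constant beyond the ratio of its Steiner subroutine. The first open question of [11] asks whether any of these problems is provably harder to approximate than Steiner Tree, assuming $P\ne NP$.

A lower bound that improves on the known hardness of Steiner Tree does not answer this question, since the threshold of Steiner Tree is itself unknown. We prove a lower bound that exceeds the ratio of the best Steiner Tree *algorithm*. The answer is therefore yes: single-sink buy-at-bulk is strictly harder.

### 1.1 Two Network Design Problems

We use the cable formulation of [11].

**Problem 1.1 (Single-Sink Buy-at-Bulk)** An instance of SSBaB has an undirected graph with edge lengths $c_e\ge0$, a sink $t$, and a set of weighted sources. It also has $K$ *cable types*, where type $j$ has capacity $u_j$ and price $\sigma_j$. Any number of cables may be placed on an edge, and a type-$j$ cable on edge $e$ costs $\sigma_jc_e$. We seek the cheapest placement under which all sources can simultaneously send their weights to $t$.

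The flow of a source may split among several paths. In the *unsplittable* variant, each source must use one path. In the *tree* variant, the edges used must also form a tree.

**Problem 1.2 (Steiner Tree)** Given an undirected graph with edge lengths and a set of terminals, find a shortest tree that contains all the terminals.

### 1.2 Overview of Results

**Theorem 1.3** *For every fixed $K\ge2$ and $\epsilon>0$, it is NP-hard to approximate SSBaB with $K$ cable types within a factor of*
$$1+\Big(1-\frac1K\Big)\ln2-\epsilon .$$
*The capacities and prices are part of the input. The bound holds even when all sources have unit weight, each capacity divides the next, and each successive cable type halves the price per unit of capacity. It also holds for the unsplittable and tree variants.*

| Cable types | Previously best lower bound [8] | This paper |
|---|---|---|
| 2 | 1.278 | 1.346 |
| 3 | 1.278 | 1.462 |
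| 4 | 1.278 | 1.519 |
| Arbitrarily many | 1.278 | 1.693 |

Table 1: Inapproximability of SSBaB. For comparison, Steiner Tree can be approximated within $\ln4+\epsilon<1.387$ [2].

Assuming $P\neq NP$, Theorem 1.3 has the following consequences.

- SSBaB with three cable types is strictly harder to approximate than Steiner Tree.
- Some loss beyond the Steiner subroutine is unavoidable. If a polynomial-time reduction turns every $\alpha$-approximation algorithm for Steiner Tree into an $(\alpha+\beta)$-approximation algorithm for SSBaB, then $\beta\ge1-\ln2>0.306$.
- SSBaB with four cable types is strictly harder to approximate than metric uncapacitated facility location, which has a $1.488$-approximation algorithm [15].
- Capacitated-cable facility location with multiple cable types [18] is NP-hard to approximate within $1.693$, because SSBaB is its special case with one free facility.

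Our answer to the question of [11] concerns SSBaB only. The proof depends on the cost of partly filled cables. It gives no separation for concave cost functions, rent-or-buy, or virtual private network design, and it does not determine the threshold of SSBaB.

### 1.3 Related Work

#### 1.3.1 Buy-at-Bulk Network Design

The problem is due to Salman et al. [16]. Guha, Meyerson, and Munagala [10] obtained the first constant factor. The ratio $76.8$ of [11] was eventually lowered to $20.41$ by Grandoni and Rothvoß [7]. Superconstant lower bounds are known for more general problems, with many sinks [1] or with edge-dependent cost functions [4].

The closest earlier result is also by Grandoni and Rothvoß [8]. They proved a lower bound of $1.278$ for single-sink rent-or-buy, which carries over to SSBaB and to virtual private network design.

#### 1.3.2 Steiner Tree

Byrka et al. [2] gave a $(\ln4+\epsilon)$-approximation algorithm, and Chlebík and Chlebíková [3] proved NP-hardness of approximation within $96/95$. The bound of [8] lies between these two numbers, so it leaves the question of [11] open.

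#### 1.3.3 Reductions from Maximum Coverage

Our starting point is Feige's theorem on maximum coverage [5], in the form given by Feige, Lovász, and Tetali [6]. The idea of trading the number of chosen sets against the number of uncovered elements is due to Guha and Khuller [9]. It also underlies the lower bounds in [8, 13].

Krishnaswamy and Sviridenko [14] composed coverage instances recursively to prove a lower bound of $1.61$ for multilevel facility location. Our construction is also recursive. In SSBaB, however, there are no opening costs, every cable is available on every edge, and traffic can be aggregated at any vertex. The framework of Section 2 is what controls this freedom.

Residues of traffic modulo a cable capacity have been used before in algorithms [11, 12]. We use them for lower bounds, through a finite analogue of Takagi's function [17].

### 1.4 Paper Organization

Section 2 proves a lower bound on the cost of any solution in a layered network. Section 3 presents the reduction and proves Theorem 1.3. Section 4 lists open questions.

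## 2 The Lower Bound Framework

Subsection 2.1 fixes a family of cable types. Subsection 2.2 bounds the price of carrying a given flow in terms of its residues. Subsection 2.3 shares this bound among the vertices of a layered network.

### 2.1 Residues and Halving Catalogues

For $u>0$ and a real number $x$, let $\|x\|_u$ be the distance from $x$ to the nearest integer multiple of $u$. We use three immediate properties.

1. The function $\|\cdot\|_u$ is even and subadditive.
2. We have $\|x\|_u\le\min\{|x|,u/2\}$.
3. If $u'$ is an integer multiple of $u$, then $\|x\|_u\le\|x\|_{u'}$.

**Definition 2.1** Let $s\ge4$ be an integer and let $\delta_j=2^{1-j}$. Cable types $1,\dots,K$ form an *$s$-separated halving catalogue* if $u_1=1$, every ratio $u_{j+1}/u_j$ is an integer that is at least $s$, and $\sigma_j=\delta_ju_j$ for every $j$.

Thus $\delta_j$ is the price per unit of capacity of type $j$. For $1\le j\le K$, we have
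$$\delta_K+\sum_{i=j+1}^K\delta_i=\delta_j. \tag{1}$$
For $j<K$, we also have
$$\sigma_{j+1}\ge \frac s2\,\sigma_j\ge2\sigma_j. \tag{2}$$

### 2.2 Bounding the Price of Capacity

Fix an $s$-separated halving catalogue, and define
$$T(x)=\delta_K|x|+\sum_{i=2}^K\delta_i\|x\|_{u_i}. \tag{3}$$
This function is even and subadditive. The next lemma shows that no combination of cables carries a flow $x$ for much less than $T(x)$.

**Lemma 2.2** *Every collection of cables with total capacity at least $|x|$ has total price at least $T(x)/(1+2/s)$.*

*Proof:* We first show that
$$T(y)\le(1+2/s)\,\sigma_j\qquad\text{whenever }0\le y\le u_j. \tag{4}$$
Divide the terms of $T(y)$ into three groups.

- By (1), the linear term and the terms with $i>j$ sum to at most $\delta_jy$.
- The term with $i=j$, if present, is at most $\delta_j(u_j-y)$.
- The terms with $i<j$, if any, sum to at most $\sum_{i<j}\sigma_i/2$. By (2), this is at most $\sigma_{j-1}\le2\sigma_j/s$.

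The first two groups total at most $\delta_ju_j=\sigma_j$, which proves (4).

Now distribute the amount $|x|$ among the given cables without exceeding their capacities. Apply (4) to the amount in each cable and add the resulting inequalities. Subadditivity of $T$ gives the lemma. ■

### 2.3 Sharing the Cost Among Vertices

We next choose edge lengths that double at the same rate as the unit prices halve.

**Definition 2.3** An SSBaB instance with an $s$-separated halving catalogue is *layered* if its vertices can be partitioned into sets $V_0,\dots,V_K$ with the following properties.

- The sources are the vertices of $V_0$, and each has weight 1.
- $V_K=\{t\}$.
- Every edge joins $V_{j-1}$ to $V_j$ for some $j$. Such an edge is a *level-$j$ edge* and has length $2^{j-1}=1/\delta_j$.

Consider a feasible solution to a layered instance, and fix a flow that its cables support. Let $x_e$ be the net flow on $e$, measured from the lower layer to the higher one. This value may be negative or fractional. The cables on $e$ have total capacity at least $|x_e|$.

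**Definition 2.4** For $1\le j\le K-1$, the *share* of a vertex $v\in V_j$ is
$$\chi(v)=\sum_{e\text{ incident to }v}\|x_e\|_{u_{j+1}} .$$

Although a solution may mix all of the cable types on any edge, each share involves only one capacity. The following theorem shows that the solution nearly pays for all of the shares together.

**Theorem 2.5** *If a feasible solution to a layered instance with $N$ sources has cost $Z$, then*
$$\Big(1+\frac2s\Big)Z\ \ge\ N+\sum_{j=1}^{K-1}\sum_{v\in V_j}\chi(v).$$

*Proof:* By Lemma 2.2, $(1+2/s)Z\ge\sum_ec_eT(x_e)$. Fix a level-$j$ edge $e$, so that $c_e=1/\delta_j$. We allocate disjoint groups of terms of $c_eT(x_e)$ to its two endpoints.

If $j\ge2$, the term of (3) with $i=j$ contributes $\|x_e\|_{u_j}$. This is exactly what $e$ adds to the share of its endpoint in $V_{j-1}$.

If $j<K$, consider the linear term and the terms with $i>j$. Each of the quantities $|x_e|$ and $\|x_e\|_{u_i}$ in these terms is at least $\|x_e\|_{u_{j+1}}$. By (1), the terms together contribute at least $\|x_e\|_{u_{j+1}}$. This is what $e$ adds to the share of its endpoint in $V_j$.

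If $j=K$, the linear term contributes $|x_e|$. The net flow into the sink is $N$, so these contributions sum to at least $N$. ■

## 3 The Reduction

Subsection 3.1 states the coverage problem from which we reduce. Subsection 3.2 motivates the construction, Subsection 3.3 gives it, and Subsection 3.4 analyzes it.

### 3.1 Preliminaries

A *coverage instance* consists of a universe $U$ of $n$ elements and a family $\mathcal S$ of subsets whose union is $U$. Every set has the same size $s$, and $k=n/s$ is an integer. The following is the only external result used in the proof of Theorem 1.3.

**Theorem 3.1 ([5, 6])** *For every $\eta>0$, it is NP-hard to distinguish between the following two kinds of coverage instances.*

- *(Yes) Some $k$ sets of $\mathcal S$ partition $U$.*
- *(No) For every integer $0\le\ell\le2k$, every $\ell$ sets of $\mathcal S$ cover at most $\big(1-(1-1/k)^\ell+\eta\big)n$ elements.*

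Fix $0<\eta\le1/4$. We may assume that $k\ge1/\eta$, since instances with smaller $k$ can be decided by enumeration. We may also assume that $s\ge1/\eta$. Indeed, replacing every element by $\lceil1/\eta\rceil$ copies changes neither $k$ nor the fraction covered by any collection of sets.

We have $0\le e^{-1/k}-(1-1/k)\le1/(2k^2)$. For $\ell\le2k$, it follows that
$$e^{-\ell/k}-(1-1/k)^\ell\le \frac{\ell}{2k^2}\le\eta.$$
Hence, in a No instance, any $\ell\le2k$ sets leave at least
$$\big(e^{-\ell/k}-2\eta\big)n \tag{5}$$
elements uncovered.

### 3.2 Motivation

This subsection is informal and is not used in the proofs.

Suppose that each element is a source, joined by an edge of length 1 to a vertex for each set that contains it. Join each set vertex to the sink by an edge of length 2. Offer a unit cable at price 1 and a cable of capacity $s$ at price $s/2$.

A partition of $U$ gives a solution that pays $n$ on the short edges and $n$ on the long edges. Without a partition, one can install $\tau k$ large cables, which collect about a $1-e^{-\tau}$ fraction of the sources. The remaining sources cross the long edges in unit cables. The long edges then cost $(\tau+2e^{-\tau})n$, which is at least $(1+\ln2)n$.

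The short edges are needed to make rerouting expensive, but they dilute the gap to $1+\frac12\ln2$. This is less than $\ln4$.

To remove the dilution, we use the long edges of one copy of this network as the short edges of another. Only the lowest level then fails to contribute to the gap. The danger is that a solution could exploit the interaction between levels, for example by filling the spare capacity of one level with traffic that descends from another. Theorem 2.5 accounts for all such solutions at once.

### 3.3 The Construction

The network is assembled from *blocks*. Each block has distinguished vertices called *ports*, and every edge that leaves the block is incident to one of them.

> **Input:** a coverage instance $(U,\mathcal S)$ and an integer $K\ge2$.
>
> 1. (*Base step*) A level-0 block is one source of weight 1. This vertex is also its only port.
> 2. (*Recursive step*) For $1\le j\le K-1$, a level-$j$ block consists of a separate level-$(j-1)$ block $B_a$ for each $a\in U$, called its *children*, and a new port $p_S$ for each $S\in\mathcal S$. Whenever $a\in S$, join $p_S$ to every port of $B_a$ by an edge of length $2^{j-1}$.
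> 3. (*Sink step*) Take one level-$(K-1)$ block, and join each of its ports to the sink $t$ by an edge of length $2^{K-1}$.
> 4. (*Cable step*) Set $u_1=1$ and $u_{j+1}=sn^{j-1}$ for $1\le j\le K-1$. Set $\sigma_j=2^{1-j}u_j$ for every $j$.

Figure 1: The reduction.

A level-$j$ block contains $n^j$ sources, so the whole network has $N=n^{K-1}$ sources. For fixed $K$, the construction takes polynomial time.

The ratios of consecutive capacities are $s,n,\dots,n$. The cables therefore form an $s$-separated halving catalogue. The instance is layered, where $V_j$ for $j<K$ is the set of ports of the level-$j$ blocks.

### 3.4 Analysis

We begin with the Yes case.

**Lemma 3.2** *If $k$ sets of $\mathcal S$ partition $U$, then the SSBaB instance has a tree solution of cost $KN$.*

*Proof:* Call a port *chosen* if it is a source or if it corresponds to a set of the partition. In every block of positive level, each chosen port of the child $B_a$ forwards all of its traffic to the unique chosen port $p_S$ with $a\in S$. The chosen ports of the top block forward their traffic to $t$. The edges used form a tree.

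For $j\ge1$, a chosen port of a level-$j$ block receives the entire traffic of $s$ children, which is $sn^{j-1}=u_{j+1}$. Hence every used level-$j$ edge carries exactly $u_j$ units. We place one type-$j$ cable on it, at cost $2^{j-1}\sigma_j=u_j$. Each of the $K$ levels carries $N$ units in total and therefore costs $N$. ■

The key lemma shows that, in the No case, the ports of every block receive a large total share. Its proof uses only flow conservation modulo one capacity. In particular, it makes no assumption about traffic that enters the block from outside.

**Lemma 3.3** *Suppose that the coverage instance is a No instance. For every feasible solution and every level-$j$ block $B$ with $1\le j\le K-1$,*
$$\sum_{p\text{ a port of }B}\chi(p)\ \ge\ (1+\ln2-12\eta)\,n^j .$$

*Proof:* Let $X$ denote the left-hand side. Write $w=n^{j-1}$ for the weight of a child and $u=u_{j+1}=sw$. The weight of $B$ is $n^j=nw=ku$. If $X\ge2ku$, the lemma holds, so assume that
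$$X<2ku. \tag{6}$$

No edge joins two ports of $B$. For each edge $e$ incident to a port $p$ of $B$, take the net flow into $p$ along $e$ and reduce it modulo $u$ to a number $z_e\in(-u/2,u/2]$. Then
$$\chi(p)=\sum_{e\text{ incident to }p}|z_e| .$$
Write $z_e^+=\max\{z_e,0\}$.

*Ports.* Flow is conserved at a port $p$, so the sum of the $z_e$ at $p$ is a multiple of $u$. Call $p$ *open* if this sum is positive, and *closed* otherwise. An open port satisfies
$$\chi(p)\ge u. \tag{7}$$
At a closed port, the negative values $z_e$ have total magnitude at least that of the positive ones. Therefore
$$\chi(p)\ge2\sum_{e\text{ incident to }p}z_e^+. \tag{8}$$
Let $\ell$ be the number of open ports. By (6) and (7), $\ell<2k$.

*Children.* Let $E_a$ be the set of edges with exactly one endpoint in the child $B_a$. Each of these edges has its other endpoint at a port $p_S$ of $B$ with $a\in S$. The sets $E_a$ are pairwise disjoint. The net flow out of $B_a$ is $w$, so
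$$\sum_{e\in E_a}z_e\equiv w\pmod u .$$
Call $a$ *ordinary* if this sum is at least $w$. If $a$ is not ordinary, the sum is at most $w-u\le-u/2$, and the edges of $E_a$ contribute at least $u/2$ to $X$. By (6), the number of elements that are not ordinary is less than
$$4k=\frac{4n}{s}\le4\eta n .$$

*Counting.* Let $A$ be the set of ordinary elements that belong to no set with an open port. Combining (5) with the last bound gives
$$|A|\ge\big(e^{-\ell/k}-6\eta\big)n .$$
For $a\in A$, every edge of $E_a$ ends at a closed port, and $\sum_{e\in E_a}z_e^+\ge w$. By (8), the closed ports have total share at least $2w|A|$. Adding the shares of the open ports, we obtain
$$X\ \ge\ \ell u+2w|A|\ \ge\ \Big(\frac\ell k+2e^{-\ell/k}-12\eta\Big)n^j .$$
The convex function $\tau+2e^{-\tau}$ has minimum value $1+\ln2$, attained at $\tau=\ln2$. This proves the lemma. ■

We can now combine the two cases.

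*Proof of Theorem 1.3:* For each $j\le K-1$, the level-$j$ blocks partition the $N$ sources, and their ports partition $V_j$. In the No case, Lemma 3.3 therefore gives
$$\sum_{v\in V_j}\chi(v)\ge(1+\ln2-12\eta)N\qquad(1\le j\le K-1).$$
Since $s\ge1/\eta$, Theorem 2.5 shows that every feasible solution, splittable or not, has cost at least
$$\frac{K+(K-1)(\ln2-12\eta)}{1+2\eta}\,N .$$

In the Yes case, Lemma 3.2 gives a solution of cost $KN$ that is feasible in all three variants. As $\eta\to0$, the ratio of the two bounds tends to $1+(1-1/K)\ln2$. For a sufficiently small constant $\eta$, an algorithm with the ratio in Theorem 1.3 would thus distinguish the two cases of Theorem 3.1. The stated restrictions on weights and cable types hold by construction. ■

Taking $K=3$, and then taking $K$ to be a large constant, gives the following.

**Corollary 3.4** *Unless $P=NP$, SSBaB with three cable types has no $1.462$-approximation algorithm, and SSBaB in general has no $(1+\ln2-\epsilon)$-approximation algorithm for any $\epsilon>0$. In particular, both problems are then strictly harder to approximate than Steiner Tree.*

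**Remark 3.5** Our analysis of this construction is asymptotically tight when every element lies in the same number of sets. In that case, a random choice shows that some collection of at most $\lceil k\ln2\rceil$ sets covers at least half of $U$.

In each level-$j$ block, send the traffic of each child to a single port, using a port from this collection whenever possible. Each port from the collection forwards its traffic in one type-$(j+1)$ cable. The other ports use full type-$j$ cables, at cost 2 per unit. The resulting solution costs at most $N+(K-1)(1+\ln2+1/k)N$.

## 4 Future Directions

1. Is rent-or-buy or virtual private network design also harder than Steiner Tree? A lower bound above $\ln4$ for single-sink rent-or-buy would separate all of the remaining problems of [11] at once.

2. Does the separation hold for concave cost functions? The periodic terms in (3) have no concave counterpart, and the standard conversion between cables and concave costs loses a factor of 2.

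3. Do two cable types suffice? Our bound of $1.346$ for this case is slightly below $\ln4$.

4. What is the approximation threshold of SSBaB? It lies between $1.693$ and $20.41$ unless $P=NP$.
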